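\documentclass[oneside,11pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[capitalize,noabbrev]{cleveref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cube}{\{\pm1\}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fix}{\mathrm{Fix}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bZ}{\boldsymbol{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
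\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Hyperplane Arrangements and the Information Capacity of Hopfield Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the information capacity of the Hopfield model, that is, the logarithm of the number of distinct threshold networks with symmetric weights. Abu-Mostafa and St.\ Jacques showed in 1985 that it is of order $n^3$ for $n$ neurons. We prove that it equals $\binom{n+1}{2}\log_2\frac{e2^n}{n+1}-O(n)$, so the leading constant is $1/2$. For an arbitrary interaction graph, we give a formula in terms of the degrees that is exact up to a bounded number of bits per weight. For energies of fixed order $q$, the capacity is asymptotic to $n^{q+1}/q!$. For fully connected networks of every fixed order, the sets of fixed points alone attain the capacity to leading order.
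\end{abstract}

\section{Introduction}\label{sec:intro}

Abu-Mostafa and St.\ Jacques \cite{abumostafa} defined the information capacity of the Hopfield model \cite{hopfield} as the logarithm of the number of networks that can be distinguished by their state transitions. They proved that it is of order $n^3$. If the weights need not be symmetric, the neurons can be chosen independently, and Zuev's count of threshold functions \cite{zuev} gives the value $(1+o(1))n^3$, cf.\ \cite{bv2018}. In the Hopfield model every weight is shared by two neurons, and to our knowledge the constant has remained undetermined. Letting one half of the neurons compute threshold functions of the other half shows that it is at least $1/8$. Counting regions in parameter space as in \cite{cover} shows that it is at most $1/2$.

We show that the latter bound is exact up to $O(1)$ bits per neuron. For networks on an arbitrary graph, which include the architectures of restricted and deep Boltzmann machines, a weight between neurons of degrees $d_u$ and $d_v$ contributes about $\max\{d_u,d_v\}$ bits. Two independent weights would contribute about $d_u+d_v$. We also determine the leading term for networks with higher-order energies. Finally, since a Hopfield network is used through its fixed points, we count the sets of fixed points and find the same leading term.

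The closest earlier results concern single neurons \cite{zuev,kks,bv2019poly}, see also the recent work \cite{xie}, and feedforward networks with independent weights \cite{bv2019ff}. We follow Zuev in bounding the number of regions of an arrangement by the number of its intersections, and we use the results and methods of Odlyzko \cite{odlyzko} and of Kahn, Koml\'os and Szemer\'edi \cite{kks} on spans of random sign vectors. To deal with shared weights, we freeze some of them at generic values. They then translate the hyperplanes that constrain the remaining weights, and the translates produce almost as many regions as hyperplanes in general position.

\section{Preliminaries}\label{sec:prem}

We write vectors and matrices in boldface and $x_j$ for the components of $\bx$. All logarithms are to base $2$, and $[n]:=\{1,\ldots,n\}$. A \textbf{sign vector} is an element of $\cube^N$. Random sign vectors are always uniform and independent. The symbols $c_0,c_1,\ldots$ denote positive absolute constants. We use the standard estimate
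\begin{equation}\label{eq:binom}
\sum_{j=0}^{k}\binom{M}{j}\le\Big(\frac{eM}{k}\Big)^{k},\qquad 1\le k\le M,
\end{equation}
and the function $\psi(d):=d-\log d$, which is positive and non-decreasing on the positive integers.

A finite family of real numbers is called \textbf{generic} if it is linearly independent over $\Q$. Every non-empty open subset of $\R^k$ contains a point whose coordinates extend a given generic family to a generic family, because the exceptional points lie on countably many hyperplanes.

Let $G=(V,E)$ be a finite simple graph without isolated vertices, and let $d_v$ be the degree of $v$. A \textbf{symmetric network} on $G$ has one weight $w_{uv}=w_{vu}$ for each edge and one bias $b_v$ for each vertex (neuron). Its \textbf{fields} $h_v$ and its \textbf{network function} $f:\cube^V\to\cube^V$ are
\begin{equation}\label{eq:network}
h_v(\bx)=b_v+\sum_{u:\,uv\in E}w_{uv}x_u,\qquad f(\bx)_v=\sgn\, h_v(\bx).
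\end{equation}
We require that no field vanishes at any state. This excludes no network function under the convention $\sgn\,0=1$, since the biases can be increased slightly. The function $f$ determines both the synchronous and the asynchronous dynamics.

\begin{definition}
Let $\cN(G)$ be the set of all network functions (\ref{eq:network}). The \textbf{information capacity} of $G$ is $C(G):=\log|\cN(G)|$. The \textbf{Hopfield model} is the case of the complete graph $K_n$.
\end{definition}

We also consider fully connected networks of \textbf{order} $q\ge2$, which include the dense associative memories with polynomial energy of \cite{krotov}. They have one parameter $w_P$ for each $P\subset[n]$ with $1\le|P|\le q$. Their \textbf{energy} and fields are
\begin{equation}\label{eq:energy}
\cE(\bx)=-\sum_{P}w_P\prod_{j\in P}x_j,\qquad h_i(\bx)=\sum_{P\ni i}w_P\prod_{j\in P\setminus\{i\}}x_j .
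\end{equation}
The set of resulting network functions is denoted by $\cN_{n,q}$, so that $\cN_{n,2}=\cN(K_n)$. The field $h_i$ does not depend on $x_i$, and flipping $x_i$ changes the energy by $2x_ih_i(\bx)$. Hence the set of \textbf{fixed points} $\fix(f):=\{\bx:f(\bx)=\bx\}$ consists of the strict local minima of $\cE$ under single flips.

\section{Arrangements Generated by Frozen Weights}\label{sec:arr}

An \textbf{arrangement} $\cH$ is a finite set of affine hyperplanes in $\R^k$. Its \textbf{regions} are the connected components of the complement of their union. A subset of $\cH$ is \textbf{independent} if its normal vectors are linearly independent, and the empty set counts as independent. A \textbf{vertex} is the intersection point of $k$ independent hyperplanes. The following bounds are classical, cf.\ \cite{stanley,zuev}.

\begin{lemma}\label{lem:regions}
The number of regions of an arrangement is at least the number of its vertices and at most the number of its independent subsets.
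\end{lemma}
\begin{proof}
A short proof is included in \cref{sec:proofs}.
\end{proof}

Each equation $h_v(\bx)=0$ defines a hyperplane in the space of weights and biases, and the network functions correspond bijectively to the regions of this arrangement. It is far from general position. To control its degeneracies we use the following result, which sharpens the main theorem of \cite{odlyzko}.

\begin{theorem}[Kahn, Koml\'os and Szemer\'edi \cite{kks}]\label{th:kks}
There are an integer $c_0\ge1$ and a sequence $\varepsilon_N\to0$ such that the following holds for all $k\le N-c_0$. If $\bs_1,\ldots,\bs_k\in\cube^N$ are random, then with probability at least $1-\varepsilon_N$ their linear span contains no sign vectors other than $\pm\bs_1,\ldots,\pm\bs_k$.
\end{theorem}

Consider now a neuron with $d$ inputs. Suppose that only its bias and $k$ of its weights are free, because the other weights $\bv\in\R^{d-k}$ have been \textbf{frozen} by its neighbors. The relevant hyperplanes are
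\begin{equation}\label{eq:frozen}
\{(b,\bw)\in\R^{k+1}:\ b+\bw^T\bx+\bv^T\bz=0\},\qquad \bx\in\cube^k,\ \bz\in\cube^{d-k}.
\end{equation}
For generic $\bv$, they form $2^k$ families of $2^{d-k}$ parallel hyperplanes. A single hyperplane from each family would account for about $k$ bits per free weight. All of them together give about $d$ bits per free weight.

\begin{proposition}\label{prop:frozen}
Let $d\ge1$ and $0\le k\le d$, and let the entries of $\bv$ be generic. Then the arrangement (\ref{eq:frozen}) has at least $2^{k\psi(d)-c_1d}$ regions.
\end{proposition}
\begin{proof}
The proof is given in \cref{sec:proofs}.
\end{proof}

For $k=d$, this is the known lower bound on the number of threshold functions \cite{kks}.

\section{Information Capacity of Symmetric Networks}\label{sec:cap}

Applying \cref{prop:frozen} to one neuron after another leads to a formula for every interaction graph.

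\begin{theorem}\label{th:graph}
For every graph $G=(V,E)$ without isolated vertices,
\begin{equation*}
-2c_1|E|\ \le\ C(G)-\sum_{uv\in E}\psi\big(\max\{d_u,d_v\}\big)\ \le\ 6|E| .
\end{equation*}
\end{theorem}

\begin{proof}(\cref{th:graph})
For the lower bound, order the neurons by non-increasing degree, and let $k_v$ be the number of neighbors of $v$ that come after $v$. We choose the parameters in this order and keep the family of chosen numbers generic. When $v$ is reached, its weights to earlier neurons are frozen. By \cref{prop:frozen}, its bias and its remaining $k_v$ weights realize at least $2^{k_v\psi(d_v)-c_1d_v}$ different functions $\sgn\,h_v$. Each of them is realized on an open set, so genericity can be maintained. Later choices do not affect $h_v$. Different sequences of choices therefore give different network functions, and
\[
C(G)\ge\sum_{v\in V}\big(k_v\psi(d_v)-c_1d_v\big)=\sum_{uv\in E}\psi\big(\max\{d_u,d_v\}\big)-2c_1|E|.
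\]

For the upper bound, we count independent subsets of the arrangement in parameter space. Neuron $v$ contributes $2^{d_v}$ hyperplanes, whose normals are supported on the coordinate $b_v$ and on the edges at $v$. The matrix of normals of an independent subset has a non-zero maximal minor. A non-zero term in the expansion of this minor matches the hyperplanes to distinct coordinates in their supports. Hence the edges of $G$ can be assigned to endpoints in such a way that the subset contains at most $k_v+1$ hyperplanes of each neuron $v$, where $k_v$ now denotes the number of edges assigned to $v$.

There are $2^{|E|}$ assignments. For a fixed one, (\ref{eq:binom}) bounds the logarithm of the number of choices at $v$ by
\[
(k_v+1)\,\psi(d_v)+(k_v+1)\log\frac{e\,d_v}{k_v+1}\ \le\ k_v\psi(d_v)+d_v+d_v\log e\ \le\ k_v\psi(d_v)+\tfrac52d_v .
\]
Here we used that $t\log(ed/t)$ is maximal at $t=d$. Since $\psi$ is non-decreasing, we have $\sum_vk_v\psi(d_v)\le\sum_{uv\in E}\psi(\max\{d_u,d_v\})$. The assertion follows from \cref{lem:regions} and $\sum_vd_v=2|E|$.
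\end{proof}

For the Hopfield model, \cref{th:graph} gives $C(K_n)=\frac12n^3-\frac12n^2\log n+O(n^2)$. The sequential construction loses a constant number of bits per weight, because it distributes the weights unevenly among the neurons. This loss can be avoided by freezing only the weights at a bounded number of neurons and treating all other neurons simultaneously.

\begin{theorem}\label{th:hopfield}
For all $n\ge2$,
\begin{equation}\label{eq:hopfield}
\binom{n+1}{2}\log\frac{e\,2^n}{n+1}-c_2n\ \le\ C(K_n)\ \le\ \binom{n+1}{2}\log\frac{e\,2^n}{n+1}.
\end{equation}
In particular,
\[
C(K_n)=\frac{n^3}{2}-\frac{n^2+n}{2}\log n+\frac{n^2}{2}\log(2e)+O(n).
\]
\end{theorem}
\begin{proof}
There are $n2^{n-1}$ hyperplanes in a space of dimension $\binom{n+1}{2}$, so the upper bound follows from \cref{lem:regions} and (\ref{eq:binom}). The lower bound is proved in \cref{sec:proofs}.
\end{proof}

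In a network of order $q$, almost every parameter is shared by $q$ neurons. Without sharing, the capacity is $(1+o(1))\,n^{q+1}/(q-1)!$ by the count of polynomial threshold functions in \cite{bv2019poly}. Sharing reduces it by a factor of $q$ and no more.

\begin{theorem}\label{th:order}
For every fixed $q\ge2$,
\[
\log|\cN_{n,q}|=\frac{n^{q+1}}{q!}\Big(1+O\Big(\frac1{\log n}\Big)\Big).
\]
\end{theorem}
\begin{proof}
The proof is given in \cref{sec:proofs}.
\end{proof}

\section{Sets of Fixed Points}\label{sec:fix}

Two networks with different transitions may store the same memories. We therefore consider
\[
\cF_{n,q}:=\{\fix(f):f\in\cN_{n,q}\}.
\]
Membership in $\fix(f)$ is a conjunction of $n$ conditions, so the behavior of one neuron can be masked by the others. Logarithmically many additional neurons suffice to expose each neuron separately. The use of address neurons for this purpose is related to the multiplexing in \cite{bv2019ff}.

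\begin{proposition}\label{prop:encode}
Let $m,q\ge2$ and $n\ge m+3\lceil\log(m+1)\rceil$. Then $|\cF_{n,q}|\ge|\cN_{m,q}|$.
\end{proposition}
\begin{proof}
The construction can be found in \cref{sec:proofs}.
\end{proof}

\begin{theorem}\label{th:fix}
The number of sets of fixed points of Hopfield networks with $n$ neurons satisfies
\[
\frac{n^3}{2}-5n^2\log n-O(n^2)\ \le\ \log|\cF_{n,2}|\ \le\ \frac{n^3}{2}-\frac{n^2}{2}\log n+O(n^2).
\]
For every fixed $q\ge2$, we have $\log|\cF_{n,q}|=\frac{n^{q+1}}{q!}\big(1+O(1/\log n)\big)$.
\end{theorem}
\begin{proof}(\cref{th:fix})
For large $n$, put $m=n-3\lceil\log n\rceil$. By \cref{prop:encode},
\[
|\cN_{m,q}|\le|\cF_{n,q}|\le|\cN_{n,q}|.
\]
The first assertion follows from \cref{th:hopfield} and $m^3\ge n^3-3n^2(n-m)$. The second follows from \cref{th:order}.
\end{proof}

\section{Comparison of Architectures}\label{sec:comp}

We briefly compare symmetric networks with networks on the same graph in which $w_{uv}$ and $w_{vu}$ are independent. In the latter case, each neuron computes an arbitrary threshold function of its neighbors. By \cref{prop:frozen} with $k=d$, together with \cref{lem:regions} and (\ref{eq:binom}), the capacity is then
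\[
\sum_{uv\in E}\big(\psi(d_u)+\psi(d_v)\big)+O(|E|).
\]
\cref{th:graph} shows that symmetry replaces the sum of the two terms by their maximum. The table lists the leading terms as the degrees tend to infinity.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
\hline
Interaction graph & Symmetric & Independent\\
\hline
complete, $n$ neurons & $n^3/2$ & $n^3$\\
$d$-regular, $n$ neurons & $nd^2/2$ & $nd^2$\\
complete bipartite, sides $a\ge b$ & $a^2b$ & $ab(a+b)$\\
$L\ge3$ layers of width $n$, consecutive layers fully joined & $2(L-1)n^3$ & $(4L-6)n^3$\\
\hline
\end{tabular}
\end{center}

Symmetry thus costs asymptotically at most half of the capacity, and regular graphs attain this loss. In a bipartite network with $b=o(a)$, tying the two directions halves the number of weights but leaves the leading term unchanged.

\section{Conclusion}\label{sec:concl}

The information capacity of the Hopfield model has been determined up to a bounded number of bits per neuron, and that of an arbitrary symmetric architecture up to a bounded number of bits per weight. In fully connected networks of any fixed order, the fixed points carry asymptotically all of this information. It remains open whether $|\cN(K_n)|$ is asymptotically equal to the number of regions of a central arrangement in general position with the same size and dimension. The coefficient of $n^2\log n$ in \cref{th:fix} is also left undetermined.

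\section{Auxiliary Results and Proofs}\label{sec:proofs}

\begin{proof}(\cref{lem:regions})
Let $\cH$ be an arrangement in $\R^k$. Choose a linear functional $\ell$ that is not in the span of fewer than $k$ normals. Given a vertex $\bp$, take $k$ independent hyperplanes through it. All coefficients of $\ell$ with respect to their normals are non-zero. Hence $\bp$ is the unique minimizer of $\ell$ on one of the $2^k$ closed cones that they cut out. This cone contains a region whose closure contains $\bp$, and $\bp$ is the unique minimizer of $\ell$ on that closure. Different vertices therefore yield different regions.

For the upper bound we use induction on $|\cH|$, the empty arrangement being trivial. Let $H\in\cH$, and let $\cH^H$ be the arrangement induced on $H$ by the other hyperplanes. The number of regions of $\cH$ is the sum of those of $\cH\setminus\{H\}$ and $\cH^H$, see \cite[Lemma 2.1]{stanley}. The first summand is at most the number of independent subsets that avoid $H$. Choose for each member of $\cH^H$ a hyperplane that induces it. Then each independent subset of $\cH^H$ lifts, together with $H$, to an independent subset of $\cH$. So the second summand is at most the number of independent subsets that contain $H$.
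\end{proof}

A linear subspace of dimension $t$ projects injectively onto some $t$ coordinates. We repeatedly use the following consequence, cf.\ \cite{odlyzko}:
\begin{equation}\label{eq:subspace}
\text{a subspace of dimension $t$ contains at most $2^t$ sign vectors.}
\end{equation}
In the same way, it contains at most $3^t$ vectors with entries in $\{0,\pm1\}$. The next lemma extends a standard argument for determinants to all alternating forms.

\begin{lemma}\label{lem:form}
Let $\omega$ be a non-zero alternating $k$-linear form on $\R^N$, and let $\bs_1,\ldots,\bs_k$ be random sign vectors. Then
\[
\Pr\big[\omega(\bs_1,\ldots,\bs_k)\ne0\big]\ \ge\ \prod_{j=1}^{k}(1-2^{-j})\ >\ 0.28 .
\]
\end{lemma}

\begin{proof}(\cref{lem:form})
Choose $\bu_1,\ldots,\bu_k$ with $\omega(\bu_1,\ldots,\bu_k)\ne0$. For $l\in[k]$, consider the functional
\[
\bx\mapsto\omega(\bx,\bu_1,\ldots,\bu_{l-1},\bu_{l+1},\ldots,\bu_k).
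\]
It is non-zero at $\bu_l$ and vanishes at all other $\bu_j$, so these $k$ functionals are linearly independent. The vectors $\bx$ for which the form $\omega(\bx,\cdot,\ldots,\cdot)$ vanishes identically thus lie in a subspace of codimension $k$. By (\ref{eq:subspace}), $\omega(\bs_1,\cdot,\ldots,\cdot)$ is a non-zero alternating $(k-1)$-linear form with probability at least $1-2^{-k}$. The assertion follows by induction, since $\prod_{j\ge1}(1-2^{-j})=0.288\ldots$
\end{proof}

\begin{proof}(\cref{prop:frozen})
There is always at least one region, so by the choice of $c_1$ we may assume that $d$ is large. Put $N=d+1$ and $t=\min\{k+1,N-c_0\}$. Then $1\le t\le d$ and $t\ge k-c_0$. We freeze $k+1-t$ further entries of $\bw$ in such a way that the vector $\tilde\bv\in\R^{N-t}$ of all frozen weights has generic entries. It suffices to count regions in the remaining parameters $\bp\in\R^t$, which include the bias.

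For $\bs=(\bs',\bs'')\in\cube^t\times\cube^{N-t}$, let
\[
H_{\bs}=\{\bp\in\R^t:\ \bp^T\bs'+\tilde\bv^T\bs''=0\}.
\]
Since $H_{\bs}=H_{-\bs}$, the coefficient of the bias can be normalized to $1$. These are therefore exactly the restrictions of the hyperplanes (\ref{eq:frozen}).

Let $\bS=(\bS',\bS'')$ be a random $t\times N$ sign matrix, split in the same way. By \cref{lem:form} and \cref{th:kks}, the following event has probability at least $0.28-\varepsilon_N\ge\frac14$: the matrix $\bS'$ is invertible, and the only sign vectors in the row space of $\bS$ are its rows and their negatives. On this event, the rows of $\bS$ define the vertex $\bp^*=-(\bS')^{-1}\bS''\tilde\bv$. We have $\bp^*\in H_{\bs}$ if, and only if,
\[
\big((\bs'')^T-(\bs')^T(\bS')^{-1}\bS''\big)\,\tilde\bv=0 .
\]
The vector in parentheses is rational, so by genericity it must vanish. This means that $\bs$ lies in the row space of $\bS$.

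Hence $\bp^*$ determines $\bS$ up to the order and the signs of its rows, and the number of vertices is at least
\[
\frac14\cdot\frac{2^{Nt}}{2^t\,t!}\ \ge\ \frac14\Big(\frac{2^d}{d}\Big)^{t}\ \ge\ 2^{k\psi(d)-c_0d-2}.
\]
\cref{lem:regions} completes the proof.
\end{proof}

We now prepare the proof of \cref{th:hopfield}. Let $D=\binom{m+1}{2}$. We index the coordinates of $\bp\in\R^D$ by the unordered pairs $\{i,j\}$ with $i,j\in[m]$, where $i=j$ is allowed. For $i\ne j$, the coordinate $p_{ij}$ is a weight, and $p_{ii}$ is the bias of neuron $i$. For $\bs'\in\R^m$, define $\ba_i(\bs')\in\R^D$ by
\[
\ba_i(\bs')^T\bp=\sum_{j=1}^m p_{ij}s'_j .
\]

\begin{definition}\label{def:good}
Integers $k_1,\ldots,k_m$ are \textbf{balanced} if their sum is $D$ and $|k_i-\frac{m+1}{2}|\le\frac m8$ for all $i$. A sign matrix $\bS'$ with $m$ columns is \textbf{good} if the following hold.
\begin{enumerate}
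\item[(a)] For every $\by\ne0$, the vector $\by^T\bS'$ has more than $m/20$ non-zero entries.
\item[(b)] The only sign vectors in the row space of $\bS'$ are its rows and their negatives.
\end{enumerate}
Given balanced $k_1,\ldots,k_m$ and matrices $\bS'_i\in\R^{k_i\times m}$, we denote by $\bA$ the $D\times D$ matrix with rows $\ba_i(\bs')^T$, where $i\in[m]$ and $\bs'$ runs through the rows of $\bS'_i$.
\end{definition}

\begin{lemma}\label{lem:good}
Let $m$ be sufficiently large, let $k_1,\ldots,k_m$ be balanced, and let $\bS'_i$ be random $k_i\times m$ sign matrices. With probability at least $4^{-m}$, all $\bS'_i$ are good and $\bA$ is invertible.
\end{lemma}

\begin{proof}(\cref{lem:good})
We first show that each $\bS'_i$ is good with probability at least $0.97$. If (a) fails, the rows of $\bS'_i$ are linearly dependent on some set $J$ of $m-\lfloor m/20\rfloor$ columns. For fixed $J$, exposing the rows one at a time and using (\ref{eq:subspace}) bounds the probability of this by $2^{k_i-|J|}$. Since $k_i\le\frac58m+\frac12$, condition (a) fails with probability at most
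\[
(20e)^{m/20}\;2^{\frac58m+\frac12-\frac{19}{20}m}\ \le\ 2^{\frac12-0.03m}.
\]
Condition (b) fails with probability at most $\varepsilon_m$ by \cref{th:kks}.

Next, we regard $\det\bA$ as a polynomial in the entries of real matrices $\bS'_1,\ldots,\bS'_m$ and show that it is not the zero polynomial. By Landau's theorem \cite{landau}, integers $\sigma_1,\ldots,\sigma_m$ with sum $\binom m2$ are the out-degrees of an orientation of $K_m$ if, and only if, $\sum_{i\in I}\sigma_i\ge\binom{|I|}{2}$ for all $I\subset[m]$. Take $\sigma_i=k_i-1=\frac{m-1}{2}+\delta_i$. Then $\sum_i\delta_i=0$ and $|\delta_i|\le m/8$, so
\[
\sum_{i\in I}\sigma_i-\binom{|I|}{2}\ \ge\ \frac{|I|(m-|I|)}{2}-\frac m8\min\{|I|,m-|I|\}\ \ge\ 0 .
\]
Hence such an orientation exists. Let the rows of $\bS'_i$ be the $i$-th unit vector and the $j$-th unit vectors for all arcs $i\to j$. Then $\bA$ is a permutation matrix.

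Finally, we expose the random matrices one at a time. Suppose that $\bS'_1,\ldots,\bS'_{i-1}$ have been substituted and that $\det\bA$ is still a non-zero polynomial in the remaining entries. Choose real values for $\bS'_{i+1},\ldots,\bS'_m$ for which it is a non-zero function of $\bS'_i$. This function is an alternating $k_i$-linear form in the rows of $\bS'_i$. By \cref{lem:form}, with conditional probability at least $0.28-0.03=\frac14$ the random matrix $\bS'_i$ is good and the form does not vanish on it. In that case, $\det\bA$ remains a non-zero polynomial in $\bS'_{i+1},\ldots,\bS'_m$. The assertion follows after $m$ steps.
\end{proof}

\begin{proof}(\cref{th:hopfield})
It remains to prove the lower bound, and we may assume that $n$ is large. Put
\[
\rho=40,\qquad m=n-\rho,\qquad D=\binom{m+1}{2},\qquad \beta=\log\frac{e\,2^n}{n+1}.
\]

\emph{Freezing the weights.} We set the weights among the last $\rho$ neurons to zero, and let each of these neurons compute an arbitrary threshold function of the first $m$ neurons. By \cref{prop:frozen} with $k=d=m$, the logarithm of the number of choices is at least
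\begin{equation}\label{eq:reservoir}
\rho\,\big(m\psi(m)-c_1m\big)=\rho m\beta-O(n).
\end{equation}
Fix one choice, and realize it with weights that are jointly generic. Let $\bv_i\in\R^\rho$ be the vector of weights between neuron $i\in[m]$ and the last $\rho$ neurons. The remaining parameters form a vector $\bp\in\R^D$. For $i\in[m]$ and $\bs=(\bs',\bs'')\in\cube^m\times\cube^\rho$, let
\[
H_{i,\bs}=\{\bp\in\R^D:\ \ba_i(\bs')^T\bp+\bv_i^T\bs''=0\}.
\]
We have $H_{i,\bs}=H_{i,-\bs}$, and for $s_i=1$ the defining equation is $h_i(\bs)=0$. Different regions of this arrangement thus give different network functions. We bound the number of its vertices from below.

\emph{A random vertex.} Fix balanced $k_1,\ldots,k_m$, and let $\bS_i=(\bS'_i,\bS''_i)$ be random $k_i\times n$ sign matrices. Condition on values of the $\bS'_i$ for which the event of \cref{lem:good} occurs. The matrices $\bS''_i$ remain uniform and independent. Since $\bA$ is invertible, the $D$ hyperplanes $H_{i,\bs}$, with $\bs$ a row of $\bS_i$, meet in a vertex $\bp^*$. We claim that, with conditional probability at least $\frac12$,
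\begin{equation}\label{eq:simple}
\bp^*\in H_{i,\bs}\ \text{ only if $\bs$ or $-\bs$ is a row of $\bS_i$, for all $i$ and $\bs$.}
\end{equation}

Fix $i$ and $\bs'$. There is a unique rational vector $\by$ with $\by^T\bA=\ba_i(\bs')^T$, and it does not depend on the $\bS''_l$. Split it into blocks $\by_l\in\Q^{k_l}$, $l\in[m]$. The $l$-th block of $\bA\bp^*$ is $-\bS''_l\bv_l$. Hence $\bp^*\in H_{i,\bs}$ is equivalent to $(\bs'')^T\bv_i=\sum_l\by_l^T\bS''_l\bv_l$. By genericity, this holds if, and only if,
\begin{equation}\label{eq:incidence}
\by_i^T\bS''_i=(\bs'')^T\qquad\text{and}\qquad \by_l^T\bS''_l=0\ \text{ for all } l\ne i .
\end{equation}
Let $I=\{l\ne i:\by_l\ne0\}$. We distinguish two cases.
\begin{enumerate}
\item If $I=\emptyset$, the coordinates $\{i,j\}$ of $\by^T\bA$ give $\by_i^T\bS'_i=(\bs')^T$. By (b), $\bs'$ is a row of $\bS'_i$ up to sign. By (a), the rows are linearly independent, so $\by_i$ is a unit vector up to sign. Then (\ref{eq:incidence}) forces $\bs$ or $-\bs$ to be a row of $\bS_i$.

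\item If $I\ne\emptyset$, take $l\in I$ and any $j\notin I\cup\{i\}$. Since $\by_j=0$, the coordinate $\{l,j\}$ of $\by^T\bA$ is the $j$-th entry of $\by_l^T\bS'_l$. The same coordinate of $\ba_i(\bs')$ is zero. Thus $\by_l^T\bS'_l$ is supported on $I\cup\{i\}$, and (a) gives $|I|>m/20-1$. For every $l\in I$, each column of $\bS''_l$ is orthogonal to $\by_l$ with probability at most $\frac12$, and these events are independent. The second condition in (\ref{eq:incidence}) therefore has probability at most $2^{-\rho|I|}\le2^{40-2m}$.
\end{enumerate}
There are $m2^m$ pairs $(i,\bs')$. So (\ref{eq:simple}) fails with conditional probability at most $m2^{40-m}\le\frac12$, as claimed.

\emph{Counting.} A vertex with property (\ref{eq:simple}) determines $k_1,\ldots,k_m$, and it determines each $\bS_i$ up to the order and the signs of its rows. The number of vertices is thus at least
\[
\sum_{(k_i)\text{ balanced}}\frac{4^{-m}}{2}\prod_{i=1}^m\frac{2^{nk_i}}{2^{k_i}\,k_i!}
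=\frac{4^{-m}}{2}\cdot\frac{(m2^{n-1})^{D}}{D!}\sum_{(k_i)\text{ balanced}}\frac{D!}{k_1!\cdots k_m!}\,m^{-D}.
\]
The last sum is the probability that $D$ balls thrown independently into $m$ boxes give balanced occupation numbers. Each occupation number is binomial with mean $\frac{m+1}{2}$, so by the Chernoff bound this probability is at least $1-me^{-\Omega(m)}\ge\frac12$. We have $m2^{n-1}/D=2^n/(m+1)\ge2^n/(n+1)$. By Stirling's formula and \cref{lem:regions}, the logarithm of the number of regions is at least $D\beta-O(n)$.

This holds for each of the choices counted in (\ref{eq:reservoir}), and different choices give different network functions. Hence
\[
C(K_n)\ge(D+\rho m)\beta-O(n).
\]
Since $\binom{n+1}{2}=D+\rho m+\binom{\rho+1}{2}$ and $\beta=O(n)$, this proves (\ref{eq:hopfield}).
\end{proof}

The next proof uses two classical facts. A non-zero multilinear polynomial of degree at most $q-1$ is non-zero on at least a fraction $2^{-(q-1)}$ of the cube \cite{odonnell}. If $\by$ has at least $t$ non-zero entries and $\bs$ is a random sign vector, then $\by^T\bs$ takes any given value with probability at most $t^{-1/2}$ \cite{erdos}.

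\begin{proof}(\cref{th:order})
There are $n2^{n-1}$ hyperplanes and $\sum_{j=1}^q\binom nj=\frac{n^q}{q!}(1+O(1/n))$ parameters. The upper bound thus follows from \cref{lem:regions} and (\ref{eq:binom}).

For the lower bound, let $n$ be large, and put
\[
\rho=\lceil 8n/\log n\rceil,\qquad m=n-\rho,\qquad D=\sum_{j=1}^q\binom mj .
\]
Freeze the pair weights $\bv_i\in\R^\rho$ between each $i\in[m]$ and the last $\rho$ neurons at jointly generic values. Give the last $\rho$ neurons biases so large that their fields are positive, and set all other $w_P$ with $P\not\subset[m]$ to zero. The remaining parameters form a vector $\bp\in\R^D$. The field of neuron $i\in[m]$ is
\[
\ba_{i,\bx}^T\bp+\bv_i^T\bz,\qquad \bx\in\cube^{[m]\setminus\{i\}},\quad \bz\in\cube^\rho,
\]
where $\ba_{i,\bx}\in\{0,\pm1\}^D$ lists the monomials in (\ref{eq:energy}). These $m2^{m-1}$ normals are pairwise distinct. We count vertices of the arrangement on which the fields vanish.

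Given fewer than $D$ normals, choose $\bp\ne0$ orthogonal to them. For some $i$, the function $\bx\mapsto\ba_{i,\bx}^T\bp$ is a non-zero multilinear polynomial of degree at most $q-1$. So at least $2^{m-q}$ normals lie outside the span of the given ones. There are consequently at least $2^{(m-q)D}$ ordered bases of $\R^D$ that consist of normals.

Fix such a basis, and attach a random vector $\bz$ to each of its members. This selects $D$ hyperplanes, which meet in a vertex $\bp^*$. Let $\bZ_l$ be the matrix whose rows are the vectors attached to the members that belong to neuron $l$. We call a normal \textbf{incident} if some hyperplane of the arrangement with this normal contains $\bp^*$. Expand $\ba_{i,\bx}$ in the basis, and split the rational coefficient vector $\by$ into blocks $\by_l$ according to the neurons. As in (\ref{eq:incidence}), incidence requires
\begin{equation}\label{eq:incidence2}
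\by_i^T\bZ_i\in\cube^\rho\qquad\text{and}\qquad\by_l^T\bZ_l=0\ \text{ for all } l\ne i .
\end{equation}

Put $t=\lceil\sqrt n\log n\rceil$. By the remark after (\ref{eq:subspace}), at most $(3D)^t$ normals have a vector $\by$ with at most $t$ non-zero entries. For every other normal, one of the following holds.
\begin{enumerate}
\item More than $\log n$ blocks are non-zero. Then (\ref{eq:incidence2}) has probability at most $2^{-\rho(\log n-1)}\le2^{-2n}$.
\item Some block has more than $\sqrt n$ non-zero entries. Then (\ref{eq:incidence2}) has probability at most $(2n^{-1/4})^\rho\le2^{\rho-2n}$.
\end{enumerate}
As $m2^{m-1}2^{\rho-2n}\le1$, the expected number of incident normals is at most $K:=(3D)^t+1$.

We can therefore assign to each ordered basis a vertex that has at most $K$ incident normals, among them all members of the basis. Each vertex is assigned to at most $K^D$ ordered bases. Since $\log K=O(\sqrt n\log^2n)$, \cref{lem:regions} gives
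\[
\log|\cN_{n,q}|\ \ge\ D\,(m-q-\log K)\ =\ \frac{n^{q+1}}{q!}\Big(1-O\Big(\frac1{\log n}\Big)\Big).\qedhere
\]
\end{proof}

\begin{proof}(\cref{prop:encode})
Put $L=\lceil\log(m+1)\rceil$. We may assume that $n=m+3L$, because further neurons can be left uncoupled and given a positive bias. Fix distinct addresses $\ba_1,\ldots,\ba_m\in\cube^L$. We write the states as $(\bx,\bz,\bu,\bu')$ with $\bx\in\cube^m$ and $\bz,\bu,\bu'\in\cube^L$, and define
\[
r(\bx,\bz)=\sum_{j=1}^m\frac{1+x_j}{2}-\sum_{l=1}^L2^{l-1}\,\frac{1+z_l}{2},\qquad
\lambda_j(\bu)=\frac12+\frac{\ba_j^T\bu}{2L}.
\]
Since $m\le2^L-1$, each $\bx$ has a unique $\bz(\bx)$ with $r(\bx,\bz(\bx))=0$. Moreover, $\lambda_i(\ba_i)=1$, and $0\le\lambda_j(\ba_i)\le1-1/L$ for $j\ne i$.

Let $f\in\cN_{m,q}$ have energy $\cE$ and fields $h_j$. Choose $\varepsilon>0$ with $2\varepsilon|h_j(\bx)|<1/L$ for all $j$ and $\bx$, and set
\[
\tilde\cE(\bx,\bz,\bu,\bu')=r(\bx,\bz)^2+\frac12\sum_{j=1}^mx_j\lambda_j(\bu)-m\,\bu^T\bu'+\varepsilon\,\cE(\bx).
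\]
Squares of coordinates are constant on the cube. Up to an additive constant, $\tilde\cE$ is thus an energy of the form (\ref{eq:energy}).

For $i\in[m]$ and $\bx$ with $x_i=1$, consider the state $(\bx,\bz(\bx),\ba_i,\ba_i)$, which does not depend on $f$. Single flips from this state change $\tilde\cE$ as follows.
\begin{enumerate}
\item Flipping $z_l$ increases it by $4^{l-1}$.
\item Flipping $u_l$ or $u'_l$ increases it by at least $2m-m/(2L)>0$.
\item Flipping $x_j$ with $j\ne i$ changes it by $1-x_j\lambda_j(\ba_i)+2\varepsilon x_jh_j(\bx)$, which is positive by the choice of $\varepsilon$.
\item Flipping $x_i$ changes it by $2\varepsilon h_i(\bx)\ne0$.
\end{enumerate}
A sufficiently small increase of the biases removes vanishing fields at all other states and preserves these signs. Let $\tilde f\in\cN_{n,q}$ be the resulting network function. Then
\[
(\bx,\bz(\bx),\ba_i,\ba_i)\in\fix(\tilde f)\quad\Longleftrightarrow\quad h_i(\bx)>0 .
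\]
As $h_i$ does not depend on $x_i$, the set $\fix(\tilde f)$ determines $f$. Hence $f\mapsto\fix(\tilde f)$ is injective.
\end{proof}

\end{document}
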